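\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Laff}{\Lambda^{\mathrm{gen}}}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Distributional Emphatic TD Loses Exactly a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HTM15} proved that the projected Bellman operator of emphatic TD (ETD) contracts with modulus $\sqrt\gamma$, where on-policy TD has $\gamma$. We show that this square root is just enough to break their guarantee when return distributions are learned in place of means. For categorical ETD with $K+1$ atoms and linear state features, the worst-case ratio between the squared Cram\'er error of the solution and that of the best approximation is $(1+o(1))N$, where $N=\log K/\log(1/\gamma)$. No estimator that sees single transitions through the features does better. For general linear architectures the ratio is $(4/\pi^2+o(1))N^2$. We also determine its order for every other decay rate of the emphatic trace. The matching upper bounds use a second Hilbert norm, in which the categorical update contracts as fast as the scalar one.
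\end{abstract}

\section{Introduction}
Off-policy evaluation asks for the return of a \emph{target policy}, given data from a different \emph{behavior policy}. With function approximation, temporal-difference (TD) methods address it by solving a projected Bellman equation. Their quality is measured by an \emph{approximation factor}, which compares the error of the solution with the smallest error that the architecture permits.

The emphatic TD algorithm (ETD; \citealt{SMW16}) reweights its updates by a trace of importance ratios that decays at the discount rate $\gamma$. \citet{HTM15} showed that the resulting projected operator is a $\sqrt\gamma$-contraction. Its approximation factor is therefore bounded by a function of $\gamma$ alone, whatever the two policies are. They interpreted the change from $\gamma$ to $\sqrt\gamma$ as the cost of learning off-policy.

\emph{Distributional} TD methods learn the whole law of the return, commonly as a categorical distribution on a grid of atoms \citep{BDM17}. Their analysis uses the Cram\'er distance, in which the Bellman operator contracts by only $\sqrt\gamma$ \citep{Rowland18}. Each of the two extensions of TD thus uses up half of the contraction, and for their combination the usual argument gives modulus $1$.

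In this note we find what remains of the ETD guarantee. We allow the trace any decay rate $\beta$, with $\beta=\gamma$ being ETD itself. The worst-case \emph{squared} approximation factor for $K+1$ atoms behaves as follows when $K\to\infty$, where $N=\log K/\log(1/\gamma)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
decay rate & state features shared by all atoms & general linear architecture\\ \hline
$\beta>\gamma$ & $\beta/(\beta-\gamma)-o(1)$ & $\beta/(\beta-\gamma)-o(1)$\\
$\beta=\gamma$ & $N+O(\log N)$ & $(4/\pi^2+o(1))N^2$\\
$\gamma^2<\beta<\gamma$ & $\Theta\big(K^{\log(\gamma/\beta)/\log(1/\gamma)}\big)$ & $\infty$ for large $K$\\
$\beta\le\gamma^2$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
In particular, ETD has no bound in terms of $\gamma$ alone, but it does have one that is independent of the MDP, the policies and the features. We also show that neither $\lambda$-returns nor any other use of single transitions removes the logarithm.

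The closest earlier work falls into two groups. For expected returns, \citet{HTMM16} introduced the parameter $\beta$ and proved contraction for $\beta>\gamma^2$, and \citet{LK26} treat convex function classes under the same condition. \citet{AJS23} give lower bounds on scalar approximation factors. For distributions, linear categorical TD has been analyzed on-policy, where the squared factor is at most $1/(1-\gamma)$ for any number of atoms \citep{BLCM19,BDR23,Peng25}. \citet{Lyle19} showed that its mean follows scalar TD. Contraction of the distributional operator under discounted occupancy weights is known for metrics with a sufficiently large scaling exponent \citep{WUS23,Hong25}; the mean-square Cram\'er distance is the boundary case, in which that argument yields no contraction. We are not aware of an earlier lower bound, or a policy-independent upper bound, on the approximation factor in the two middle rows of the table.

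\section{Preliminaries}
We consider a finite MDP with discount factor $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$. Let $P$ be the transition matrix of $\pi$, let $d_\mu>0$ be the stationary distribution of $\mu$, and assume that the ratios $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$ are well defined. For $\beta\in(0,1)$, put
\[
f\T=d_\mu\T(I-\beta P)^{-1},\qquad \kappa=\min_s\frac{d_\mu(s)}{f(s)},\qquad\text{so that}\quad \beta f\T P\le(1-\kappa)f\T .
\]
Our examples specify only $P$, the rewards, and a vector $f>0$ with $d=f-\beta P\T f>0$. This is enough. Rescale $f$ so that $d$ sums to one, and take two actions. The first follows $P$ and is always chosen by $\pi$. The second jumps to a state drawn from $(d-\epsilon P\T d)/(1-\epsilon)$, with reward $0$, where $0<\epsilon<\min_s d(s)$. If $\mu$ chooses the first action with probability $\epsilon$, then $d_\mu=d$.

We choose units in which the atoms are $0,1,\dots,K$, with $K\ge2$, and the rewards lie in $[0,(1-\gamma)K]$. A distribution is represented by its tail function $x\mapsto\Pr(X>x)$ on $[0,K)$, and all functions on this interval are extended by zero. The mean is the integral of the tail function, and the Cram\'er distance is the $L^2$ distance $\|\cdot\|$. A \emph{step function} is one that is constant on each cell $[j,j+1)$. The categorical projection $Q$ averages a function over each cell. On distributions, it amounts to unbiased random rounding to the neighboring atoms \citep{Rowland18}.

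For a state-indexed family $v$ of numbers, vectors or functions, write $\|v\|_f^2=\sum_sf(s)\|v(s)\|^2$. Let $(D_rg)(x)=g((x-r)/\gamma)$. The tail functions $Z^\pi$ of the return form the fixed point of the Bellman operator $T$. This operator and its linear part $L$ are
\[
(TZ)(s)=\E^\pi\big[\one_{[0,r)}+D_rZ(s')\,\big|\,s\big],\qquad (Lv)(s)=\E^\pi\big[D_rv(s')\,\big|\,s\big].
\]

An \emph{architecture} is an affine space $\G=Z_0+\U$ of state-indexed step functions. As usual in the linear theory, its members may represent signed measures. The standard case is that of \emph{shared features}, where $Z_\theta(s)=Z_0(s)+\sum_i\phi_i(s)\theta_i$ with real features $\phi_i$ and arbitrary step functions $\theta_i$. Categorical ETD then reads
\[
\begin{split}
\theta_i&:=\theta_i+\alpha F_t\rho_t\,\phi_i(s_t)\Big(Q\big[\one_{[0,r_t)}+D_{r_t}Z_\theta(s_{t+1})\big]-Z_\theta(s_t)\Big),\\
F_t&=\beta\rho_{t-1}F_{t-1}+1 .
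\end{split}
\]
In steady state $d_\mu(s)\E[F_t|s_t=s]=f(s)$ \citep{SMW16,HTMM16}, so the expected update vanishes exactly when
\begin{equation}\label{eq:fixed}
Z^*=\Pi TZ^*,
\end{equation}
where $\Pi$ is the projection onto $\G$ in the norm $\|\cdot\|_f$. We define $\Lambda_K$ as the least constant such that, for every MDP, pair of policies and shared-feature architecture, \eqref{eq:fixed} has a solution and all its solutions satisfy
\[
\|Z^*-Z^\pi\|_f^2\le\Lambda_K\,\|\Pi Z^\pi-Z^\pi\|_f^2 .
\]
The constant $\Laff_K\ge\Lambda_K$ is defined in the same way over all architectures. Throughout,
\[
N=\frac{\log K}{\log(1/\gamma)},\qquad n=\lceil N\rceil,\qquad \omega=\sqrt{\gamma/\beta},\qquad q=\gamma/\sqrt\beta=\omega\sqrt\gamma .
\]
Asymptotic notation refers to $K\to\infty$, with constants that depend only on $\gamma$ and $\beta$.

Since $\beta f\T P\le f\T$, every real function $\psi$ on the states satisfies
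\begin{equation}\label{eq:weight}
\sum_sf(s)\,\E^\pi\big[\gamma\,\psi(s')^2\,\big|\,s\big]\le\omega^2\|\psi\|_f^2 .
\end{equation}
Jensen's inequality, used as in \citet{HTM15}, now gives $\|\gamma P\|_f\le q$. Because $\|D_rg\|^2=\gamma\|g\|^2$, it also gives $\|L\|_f\le\omega$. For ETD we have $q=\sqrt\gamma$ and $\omega=1$.

Finally, we recall the error decomposition for projected equations \citep{YB10}. Let $\Pi_\U$ be the orthogonal projection onto $\U$, and let $A$ and $B$ be the restrictions of $\Pi_\U L$ to $\U$ and to $\U^\perp$. With $u=Z^*-\Pi Z^\pi\in\U$ and $\xi=\Pi Z^\pi-Z^\pi\in\U^\perp$,
\begin{equation}\label{eq:decomp}
u=Au+B\xi,\qquad \|Z^*-Z^\pi\|_f^2=\|u\|_f^2+\|\xi\|_f^2 ,
\end{equation}
and the first identity is equivalent to \eqref{eq:fixed}.

\section{Results}
We begin with shared features. Since the Cram\'er norm provides no contraction, we pair it with a second norm. For a step function $v$ with zero integral, let $Jv$ be the sequence $(\int_{-\infty}^jv)_{j\in\mathbb Z}$, with the Euclidean norm. The values of $v$ are the differences of $Jv$. Moreover, $Jv$ has fewer than $K$ nonzero entries, each of size at most $\frac12\int|v|\le\frac12\sqrt K\|v\|$. Hence
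\begin{equation}\label{eq:equiv}
\tfrac12\|v\|\le\|Jv\|\le\tfrac K2\|v\| .
\end{equation}
Integrating once more to improve the scaling of a metric is the idea behind the ideal metrics of \citet{Zolotarev76}. The next lemma shows that enough of the improvement survives rounding to the grid.

\begin{lemma}\label{lem:J}
Let $0<c\le\gamma$, $0\le r\le(1-c)K$, and $Cv=Q[v((\cdot-r)/c)]$. If $v$ is a step function with zero integral, then so is $Cv$, and
\[
\|JCv\|\le\sqrt c\,\min\Big\{\sqrt\gamma\,\|Jv\|,\ \ \gamma\|Jv\|+\tfrac{1-\gamma}2\|v\|\Big\}.
\]
\end{lemma}

\begin{proof}
Let $h(t)=\int_{-\infty}^tv$, which is the linear interpolant of the entries $h_j$ of $Jv$. The projection $Q$ preserves the integral over each cell. So $Cv$ has zero integral, and $(JCv)_i=c\,h(y_i)$ with $y_i=(i-r)/c$. By Jensen's inequality,
\[
\|JCv\|^2\le c^2\sum_jw_jh_j^2,\qquad w_j=\sum_{i\in\mathbb Z}\big(1-|y_i-j|\big)_+ .
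\]
The points $y_i$ have spacing $1/c>1$. At most two of them lie in $(j-1,j+1)$. If there are two, they lie on opposite sides of $j$ and $w_j=2-1/c$. Thus $w_j\le1$ in all cases, which gives the first bound.

For the second bound, note that $t\mapsto\lfloor ct+r\rfloor$ jumps by one at each $y_i$. Writing $\{\cdot\}$ for the fractional part, we get
\[
w_j=\int_j^{j+1}\big(\lfloor ct+r\rfloor-\lfloor c(t-1)+r\rfloor\big)dt=c+\sigma_j-\sigma_{j-1},
\qquad \sigma_j=\int_j^{j+1}\big(\tfrac12-\{ct+r\}\big)dt .
\]
The average of the fractional part over an interval of length $c$ lies in $[c/2,1-c/2]$, so $|\sigma_j|\le(1-c)/2$. Summation by parts and the Cauchy--Schwarz inequality give
\[
\sum_j(w_j-c)h_j^2=\sum_j\sigma_j(h_j-h_{j+1})(h_j+h_{j+1})\le(1-c)\|v\|\,\|Jv\| .
\]
Therefore
\[
\|JCv\|^2\le c\big(c^2\|Jv\|^2+c(1-c)\|v\|\,\|Jv\|\big)\le c\big(c\|Jv\|+\tfrac{1-c}2\|v\|\big)^2 .
\]
By \eqref{eq:equiv}, the last bracket does not decrease when $c$ is replaced by $\gamma$.
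\end{proof}

The following theorem shows that the Cram\'er modulus $\omega$ governs only about $N$ iterations, after which the scalar modulus $q$ takes over.

\begin{Theorem}\label{thm:powers}
Let $a_k=\min\{\omega^k,\,2\omega^nq^{k-n}\}$. For shared features and all $k\ge0$,
\[
\|A^k\|_f\ \le\ a_k+q^k+\omega\sum_{j=0}^{k-1}q^ja_{k-1-j}\ \le\ \Big(3+\frac{2k}{\sqrt\gamma}\Big)\omega^nq^{k-n}.
\]
In particular, if $\beta>\gamma^2$, the iterates of $\Pi T$ converge to the unique solution of \eqref{eq:fixed}, with asymptotic rate at most $q$.
\end{Theorem}

\begin{proof}
For shared features $\Pi_\U=\Pi_fQ$, where $\Pi_f$ is the $f$-weighted projection onto the span of the $\phi_i$, applied separately in each cell. It commutes with $J$ and with integration over $x$, and it is a non-expansion in $\|\cdot\|_f$.

Split $\U$ orthogonally as $\U_0\oplus\U_1$, where members of $\U_0$ have zero integral at every state and members of $\U_1$ are constant in $x$. We have $\int Av=\gamma\Pi_fP\int v$, so
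\[
A=\begin{pmatrix}A_0&A_{01}\\0&A_1\end{pmatrix},\qquad \|A_1\|_f\le q,\qquad \|A_0\|_f,\ \|A_{01}\|_f\le\omega .
\]
Let $v\in\U_0$, and let $\psi(s)$ be the minimum in Lemma~\ref{lem:J} for the function $v(s)$. Then
\[
\|JAv\|_f^2\ \overset{(a)}{\le}\ \sum_sf(s)\,\E^\pi\big[\|JQD_rv(s')\|^2\,\big|\,s\big]\ \overset{(b)}{\le}\ \omega^2\|\psi\|_f^2 ,
\]
where (a) uses the properties of $\Pi_f$ and Jensen's inequality, and (b) uses the lemma with $c=\gamma$ and \eqref{eq:weight}. By the triangle inequality,
\begin{equation}\label{eq:two}
\|JAv\|_f\le q\|Jv\|_f,\qquad \|JAv\|_f\le\omega\Big(\gamma\|Jv\|_f+\tfrac{1-\gamma}2\|v\|_f\Big).
\end{equation}
Take $\|v\|_f=1$ and set $x_k=\omega^{-k}\|JA^kv\|_f$. Since $\|A^kv\|_f\le\omega^k$, the second inequality gives $x_{k+1}\le\gamma x_k+(1-\gamma)/2$. As $x_0\le K/2$ and $\gamma^nK\le1$, we obtain $x_n\le1$. For $k\ge n$, the first inequality and \eqref{eq:equiv} then yield
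\[
\|A^kv\|_f\le2\|JA^kv\|_f\le2\omega^nq^{k-n}.
\]
For $k<n$ the outer inequality holds too, because $q\le\omega$. Thus $\|A_0^k\|_f\le a_k$ for all $k$.

The off-diagonal block of $A^k$ is $\sum_{j<k}A_0^{k-1-j}A_{01}A_1^j$, which proves the first claimed bound. The second follows from $q^k\le\omega^nq^{k-n}$ and $\omega/q=1/\sqrt\gamma$.
\end{proof}

The weights entered only through \eqref{eq:weight}, so $\beta$ may be replaced by $\beta/(1-\kappa)$ in $\omega$ and $q$. For ETD, the asymptotic rate is then at most $\sqrt{\gamma(1-\kappa)}$, the modulus of \citet{HTM15}. On-policy it is at most $\gamma$, whereas the Cram\'er contraction gives $\sqrt\gamma$. The approximation error, however, is determined by the first $N$ iterations.

\begin{corollary}\label{cor:upper}
If $\beta>\gamma$, then $\Laff_K\le\beta/(\beta-\gamma)$. If $\beta=\gamma$, then $\Lambda_K\le N+O(\log N)$. If $\gamma^2<\beta<\gamma$, then $\Lambda_K=O\big((\gamma/\beta)^N\big)$.
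\end{corollary}

\begin{proof}
The first claim is the usual contraction bound: \eqref{eq:decomp} gives $\|u\|_f\le\omega\|Z^*-Z^\pi\|_f$, and so $(1-\omega^2)\|Z^*-Z^\pi\|_f^2\le\|\xi\|_f^2$.

In the other two cases $u=\sum_kA^kB\xi$. If $q<1<\omega$, then $\sum_ka_k=O(\omega^N)$. The first bound of Theorem~\ref{thm:powers} gives $\sum_k\|A^k\|_f=O(\omega^N)$, which proves the third claim.

Now let $\beta=\gamma$. By the second bound of Theorem~\ref{thm:powers}, there is an integer $p=N+O(\log N)$, depending only on $\gamma$ and $K$, such that
\begin{equation}\label{eq:p}
\sum_{k\ge p}\|A^k\|_f\le n^{-3}.
\end{equation}
Since $\|L\|_f\le1$, we have $AA^*+BB^*\preceq I$, with adjoints taken in the $f$-inner product. For a unit vector $y\in\U$, this means
\[
\|B^*A^{*k}y\|_f^2\le\|A^{*k}y\|_f^2-\|A^{*(k+1)}y\|_f^2 .
\]
The right-hand sides sum to at most one. Applying the Cauchy--Schwarz inequality to the first $p$ terms and \eqref{eq:p} to the rest gives $\sum_k\|B^*A^{*k}y\|_f\le\sqrt p+n^{-3}$. Hence $\Lambda_K\le1+(\sqrt p+n^{-3})^2$.
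\end{proof}

We turn to the lower bound. One construction covers every decay rate. It uses state aggregation, so all its predictions are probability distributions. Its true returns lie on the grid, so no discretization error enters the best approximation.

\begin{Theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and $\kappa\in(0,1-\beta)$. Over state-aggregation instances with this value of $\kappa$,
\begin{equation}\label{eq:lower}
\sup\frac{\|Z^*-Z^\pi\|_f^2}{\|\Pi Z^\pi-Z^\pi\|_f^2}\ \ge\ \sum_{j\ge0}\Big(\frac{\gamma(1-\kappa)}\beta\Big)^j\max\Big\{1-\frac1{\sqrt{2\gamma^jK}},\ \gamma^j\Big\}.
\end{equation}
Consequently,
\[
\Lambda_K\ge\begin{cases}
\beta/(\beta-\gamma)-o(1),&\beta>\gamma,\\
N-\sqrt2/(1-\gamma),&\beta=\gamma,\\
(1-1/\sqrt2)\,(\gamma/\beta)^{\lfloor N\rfloor},&\gamma^2<\beta<\gamma,
\end{cases}
\qquad\text{and}\qquad \Lambda_K=\infty\ \text{ if }\beta\le\gamma^2 .
\]
\end{Theorem}

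\begin{proof}
The target policy moves along a chain $M\to M-1\to\dots\to0\to\mathrm{Low}$, where $M\ge1$ and Low is absorbing, and all these rewards are zero. One more absorbing state, High, has reward $\bar r=(1-\gamma)K$. Set
\begin{equation}\label{eq:chain}
f(j)=\Big(\frac{1-\kappa}\beta\Big)^j,\qquad f(\mathrm{Low})=f(\mathrm{High})=W .
\end{equation}
For large $W$ we have $f-\beta P\T f\ge\kappa f$, with equality at the states $j<M$. So these weights are realizable with the given $\kappa$.

Aggregate $0$ with High, and give each other state its own indicator feature. The true return is $K$ at High and $0$ elsewhere. Predicting $K$ on the aggregated pair is wrong only at state $0$, so $\|\Pi Z^\pi-Z^\pi\|_f^2\le K$.

Equation \eqref{eq:fixed} can be solved one state at a time. First, $Z^*(\mathrm{Low})=0$. The common prediction $z$ on the aggregated pair then solves
\[
z=\tfrac W{W+1}\,Q\big[\one_{[0,\bar r)}+D_{\bar r}z\big].
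\]
The right side is a $\sqrt\gamma$-contraction, so $z\to\one_{[0,K)}$ as $W\to\infty$. In this limit $Z^*(j)$ is the tail function of $X_j$, where $X_0=K$ and $X_{j+1}$ is the random rounding of $\gamma X_j$.

We need one fact about rounding. Let $X\ge0$ be integer-valued with $\Var X\le\E X$, let $0<c<1$, and let $Y$ be the random rounding of $cX$. Among integer-valued laws with a given mean, the one on two neighboring integers has the least variance. Comparison with a binomial law therefore gives $\Var(Y|X)\le c(1-c)X$, and
\begin{equation}\label{eq:round}
\E Y=c\,\E X,\qquad \Var Y\le c^2\Var X+c(1-c)\E X\le\E Y .
\end{equation}
Thus $X_j$ has mean $\nu_j=\gamma^jK$ and variance at most $\nu_j$. With $X_j'$ an independent copy, the squared error at state $j$ is
\[
\int_0^K\Pr(X_j>x)^2dx=\E\min(X_j,X_j')=\nu_j-\tfrac12\E|X_j-X_j'|\ge\nu_j-\sqrt{\nu_j/2}.
\]
It is also at least $\nu_j^2/K$, by the Cauchy--Schwarz inequality. Multiplying by $f(j)/K$, summing, and letting $M\to\infty$ proves \eqref{eq:lower}.

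Now let $\kappa\to0$. For $\beta>\gamma$, the $j$th term tends to $(\gamma/\beta)^j$ as $K\to\infty$. For $\beta=\gamma$, keep the terms $j\le N$ and use
\[
\sum_{0\le j\le N}(2\gamma^jK)^{-1/2}\le\frac1{\sqrt2\,(1-\sqrt\gamma)}\le\frac{\sqrt2}{1-\gamma}.
\]
For $\gamma^2<\beta<\gamma$, keep the term $j=\lfloor N\rfloor$. For $\beta\le\gamma^2$, the sum is at least $\sum_j(\gamma^2/\beta)^j=\infty$.
\end{proof}

For ETD with a fixed $\kappa$, the right side of \eqref{eq:lower} tends to $1/\kappa$. This matches the upper bound that follows from $\|L\|_f^2\le1-\kappa$. A loss of order $N$ already occurs at $\kappa=1/N$, so the ratio $f/d_\mu$ need only be logarithmic in the number of atoms.

The loss is not particular to the fixed-point equation. We show this in the aliased observation model, following the two-instance method of \citet{AJS23}.

\begin{Theorem}\label{thm:minimax}
Let $\beta=\gamma$. Consider any estimator $\hat Z$, possibly randomized and not confined to $\G$, whose input consists of the features, $f$, $d_\mu$, and the exact stationary law of
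\[
\big(\phi(s_t),\ f(s_t)/d_\mu(s_t),\ a_t,\ \rho_t,\ r_t,\ \phi(s_{t+1})\big).
\]
On some state-aggregation instance, $\E\|\hat Z-Z^\pi\|_f^2\ge(1-o(1))N\,\|\Pi Z^\pi-Z^\pi\|_f^2>0$.
\end{Theorem}

\begin{proof}
Take two copies of the zero-reward chain $M\to\dots\to1$, together with Low and High, with the weights \eqref{eq:chain}. Add two states $0_-$ and $0_+$ of weight one. The first moves to Low with reward $0$, and the second moves to High with reward $\bar r$. Only these two states are aggregated. One chain leads to $0_-$ and the other to $0_+$. The two ways of making this assignment give the estimator the same input.

At state $j$ of either chain, the return is $0$ in one instance and $\gamma^jK$ in the other. The squared error of any prediction there, averaged over the two instances, is at least $\gamma^jK/4$. So on one of the instances,
\[
\E\|\hat Z-Z^\pi\|_f^2\ge\frac K2\sum_{j=1}^M(1-\kappa)^j .
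\]
The best approximation has squared error $K/2$ in total on $0_\pm$. It also has a discretization error of at most $1/4$ at each state of the chain leading to $0_+$. Hence
\[
\frac K2\le\|\Pi Z^\pi-Z^\pi\|_f^2\le\frac K2+\frac{\gamma^{-M}}{4(1-\gamma)} .
\]
Take $M=\lfloor N-\sqrt N\rfloor$, so that $\gamma^{-M}=o(K)$, and $\kappa=N^{-2}$.
\end{proof}

Next we drop the assumption of shared features, which allows a single parameter to affect different atoms in different states. The factor is then squared, and the decay rate of ETD becomes the exact threshold for stability on fine grids.

\begin{Theorem}\label{thm:general}
If $\beta=\gamma$, then $\Laff_K=(4/\pi^2+o(1))N^2$. If $\beta<\gamma$ and $K$ is large enough, then $\Laff_K=\infty$, and there is a one-parameter architecture containing $Z^\pi$ on which the iterates of $\Pi T$ diverge from every starting point other than $Z^\pi$.
\end{Theorem}

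\begin{proof}
\emph{Upper bound.} Let $\beta=\gamma$, and let $S$ be the restriction of $QL$ to state-indexed step functions. This is the operator $A$ for tabular features, so $\|S\|_f\le1$, $S^k\to0$, and $\|S^p\|_f\le n^{-3}$ by \eqref{eq:p}. We adapt the bound of \citet{HH92} on the numerical radius of a nilpotent contraction.

Let $\Delta=(I-S^*S)^{1/2}$. Telescoping gives $\langle v,v'\rangle_f=\sum_{k\ge0}\langle\Delta S^kv,\Delta S^kv'\rangle_f$. For a unit vector $v$, put $b_k=\|\Delta S^kv\|_f$. Then $\sum_kb_k^2=1$ and $\sum_{k\ge p}b_k^2=\|S^pv\|_f^2$, so
\[
\langle v,Lv\rangle_f=\langle v,Sv\rangle_f\le\sum_{k\le p-2}b_kb_{k+1}+\sum_{k\ge p-1}b_kb_{k+1}\le\cos\frac\pi{p+1}+n^{-3}=:1-\eta .
\]
Here we used that the path on $p$ vertices has largest eigenvalue $2\cos(\pi/(p+1))$. Note that $\eta=(1+o(1))\pi^2/(2N^2)$. For large $K$ it follows that $I-A$ is invertible for every architecture.

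With $u$ and $\xi$ as in \eqref{eq:decomp}, let $\delta=\|u\|_f^2-\langle u,Lu\rangle_f$. Since $\|L^*\|_f\le1$, we have $\|L^*u-u\|_f^2\le2\delta$. Since $u\perp\xi$,
\[
\delta=\langle u,L\xi\rangle_f=\langle L^*u-u,\xi\rangle_f\le\sqrt{2\delta}\,\|\xi\|_f .
\]
Thus $\eta\|u\|_f^2\le\delta\le2\|\xi\|_f^2$, and $\Laff_K\le1+2/\eta$.

\emph{An almost invariant profile.} The map $U=\gamma^{-1/2}D_0$ is an isometry, and it formally fixes $x^{-1/2}$. As in the extremal sequences for Hardy's inequality, we cut this function off on a logarithmic scale. Let $\ell=\log K$, let $w(t)=\sqrt2\sin(\pi t)$ on $[0,1]$ and $w=0$ elsewhere, and define
\[
\tilde g(x)=(\ell x)^{-1/2}\,w\Big(\frac{\log x}\ell\Big),\qquad g=Q\tilde g .
\]
The substitution $t=(\log x)/\ell$ gives $\|\tilde g\|=1$ and
\[
\|\tilde g-U\tilde g\|=\|w-w(\cdot+1/N)\|_{L^2(\R)}=(1+o(1))\,\pi/N .
\]
On $[1,K]$ we have $|\tilde g'(x)|\le\sqrt2\,\pi(\ell x)^{-3/2}(1+\frac12\log x)$, so $\|\tilde g'\|=O(N^{-3/2})$. Poincar\'e's inequality on each cell gives $\|g-\tilde g\|\le\|\tilde g'\|$ and $\|(I-Q)U\tilde g\|\le\|\tilde g'\|/\gamma$. Both quantities are $o(1/N)$. Using also that $g$ is a step function and $U$ is an isometry, we obtain $\|g\|=1+o(1)$ and
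\begin{equation}\label{eq:profile}
\begin{split}
\|g-QUg\|&=(1+o(1))\frac\pi N,\\
\langle g,g-QUg\rangle&=\tfrac12\|g-Ug\|^2=(1+o(1))\frac{\pi^2}{2N^2}.
\end{split}
\end{equation}

\emph{Lower bounds.} Take the chain of Theorem~\ref{thm:lower} without High. All rewards vanish, so $Z^\pi=0$ and $T=L$. Define $e(j)=\beta^{j/2}g$ for $0\le j\le M$ and $e(\mathrm{Low})=0$, and let $\zeta=e-QLe$. Then
\[
\zeta(j)=\beta^{j/2}(g-\omega QUg)\quad(1\le j\le M),\qquad \zeta(0)=g,\qquad\zeta(\mathrm{Low})=0 .
\]
Neither $e$ nor $\zeta$ depends on $\kappa$. For fixed $K$, let $\kappa\to0$ and then $M\to\infty$. We get
\begin{equation}\label{eq:limits}
\frac{\|e\|_f^2}M\to\|g\|^2,\qquad \frac{\|\zeta\|_f^2}M\to\|g-\omega QUg\|^2,\qquad \frac{\langle e,\zeta\rangle_f}M\to\langle g,g-\omega QUg\rangle .
\end{equation}

Suppose $\beta=\gamma$. Let $e'=\langle e,\zeta\rangle_f\,\zeta/\|\zeta\|_f^2$, and let $\G$ be the line through $e$ and $e'$. Its direction $e-e'$ consists of step functions and is orthogonal to $\zeta$, so $e$ solves \eqref{eq:fixed}. As $e'\in\G$,
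\[
\Laff_K\ge\frac{\|e\|_f^2}{\|e'\|_f^2}=\frac{\|e\|_f^2\,\|\zeta\|_f^2}{\langle e,\zeta\rangle_f^2}.
\]
By \eqref{eq:profile} and \eqref{eq:limits}, the limit of the right side is $(4/\pi^2+o(1))N^2$.

Suppose $\beta<\gamma$. The last limit in \eqref{eq:limits} equals $1-\omega+o(1)$, which is negative for large $K$. Fix $M$ and $\kappa>0$ with $\langle e,Le\rangle_f>\|e\|_f^2$. On $\G=\operatorname{span}\{e\}$, the map $\Pi T$ is multiplication by a number greater than one, so its iterates diverge. Next, any nonzero step-valued $e_0$ supported on state $M$ has $Le_0=0$. The segment from $e_0$ to $e$ therefore contains some $v\ne0$ with $\langle v,Lv\rangle_f=\|v\|_f^2$. Every point of $\G=\operatorname{span}\{v\}$ solves \eqref{eq:fixed}, although $Z^\pi\in\G$. Hence $\Laff_K=\infty$.
\end{proof}

We now consider ETD($\lambda$), with $\beta=\gamma$, unit interest and $\lambda\in[0,1)$. The operator and the weights are
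\[
T^{(\lambda)}=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}T^k,\qquad m\T=d_\mu\T(I-P^\lambda)^{-1}=\lambda d_\mu\T+(1-\lambda)f\T,
\]
where $P^\lambda=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\gamma^kP^k$. Define $\Lambda_K^{(\lambda)}$ like $\Lambda_K$, with $T^{(\lambda)}$ and $m$ in place of $T$ and $f$. For expected returns, increasing $\lambda$ strictly improves the contraction modulus \citep[Theorem~2]{HTM15}. One might therefore expect any $\lambda>0$ to bring the distributional modulus below $1$, uniformly over instances. The next theorem rules this out.

\begin{Theorem}\label{thm:lambda}
For every $\lambda\in[0,1)$,
\[
(1-\lambda)^2\Big(N-\frac{\sqrt2}{1-\gamma}\Big)\le\Lambda^{(\lambda)}_K\le N+O(\log N).
\]
\end{Theorem}

\begin{proof}
Let $\tau$ be independent of the trajectory, with $\Pr(\tau=k)=(1-\lambda)\lambda^{k-1}$. The linear part of $T^{(\lambda)}$ maps $v$ to $\E^\pi[v(s_\tau)((\cdot-r)/c)\,|\,s_0=s]$, where $c=\gamma^\tau\le\gamma$ and $r=\sum_{t<\tau}\gamma^tr_t\in[0,(1-c)K]$. In place of \eqref{eq:weight} we have
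\[
\sum_sm(s)\,\E^\pi\big[c\,\psi(s_\tau)^2\,\big|\,s_0=s\big]=m\T P^\lambda\psi^2\le\|\psi\|_m^2 .
\]
By Jensen's inequality, the linear part has norm at most $1$, and its action on integrals has norm at most $\sqrt\gamma$. Lemma~\ref{lem:J} covers every $c\le\gamma$, so \eqref{eq:two} holds with $\omega=1$ and $q=\sqrt\gamma$. The proofs of Theorem~\ref{thm:powers} and Corollary~\ref{cor:upper} use nothing else, and the upper bound follows.

For the lower bound, take the instance of Theorem~\ref{thm:lower}. There $m(j)/m(0)\ge f(j)$, and the best squared error is at most $m(0)K$. As $W\to\infty$, the prediction on the aggregated pair again tends to the point mass at $K$. Unroll the fixed-point equation from a state $j\ge1$. Each of $j-1,\dots,0$ is used for bootstrapping independently, with probability $1-\lambda$. If state $0$ is not used, the predicted return is $0$. If it is used, the predicted return is obtained from $K$ by successive scalings and roundings, with factors whose product is $\gamma^j$. By \eqref{eq:round}, it then has conditional mean $\nu_j$ and variance at most $\nu_j$. So the squared error at $j$ is at least $(1-\lambda)^2(\nu_j-\sqrt{\nu_j/2})$, a bound that also holds at $j=0$. Summing as in Theorem~\ref{thm:lower} completes the proof.
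\end{proof}

The lower bounds above concern ratios, on instances that change with $K$. We end with a fixed problem on which refining the grid makes the error itself diverge.

\paragraph{Example} Let $\gamma^2<\beta<\gamma$. Take the chain \eqref{eq:chain} without High, and set every reward of the target policy to $\bar r$. In units where returns lie in $[0,1]$, this MDP does not depend on $K$, and squared distances are divided by $K$. Use $Z_0=0$ and one feature, $\phi(j)=\beta^{j/2}$ and $\phi(\mathrm{Low})=0$. Let
\[
b=\frac{\langle\phi,P\phi\rangle_f}{\|\phi\|_f^2},\qquad b'=\frac{\langle\phi,\one\rangle_f}{\|\phi\|_f^2}>0 .
\]
As $\kappa\to0$ we have $b\to\beta^{-1/2}M/(M+1)$, so we can fix $M$, $\kappa$ and $W$ with $\gamma b^2>1$. Since $\gamma b\le q<1$, the solution is $Z^*=\phi\theta$ with
\[
\theta=b'\sum_{k\ge0}b^k(QD_{\bar r})^kQ\one_{[0,\bar r)} .
\]
The function $(QD_{\bar r})^kQ\one_{[0,\bar r)}$ is nonnegative and has integral $(1-\gamma)\gamma^kK$. By induction, it is supported within distance $\gamma^kK+1/(1-\gamma)$ of $K$. For $k=\lfloor N\rfloor$, its norm is therefore bounded below by a positive constant. Hence $\|Z^*\|_f^2/K$ is at least a constant multiple of $(\gamma b^2)^N$, which is a positive power of $K$, while $\|Z^\pi\|_f^2/K$ is constant. The iteration converges for every $K$ by Theorem~\ref{thm:powers}, and the predicted mean $\phi\,b'(1-\gamma)/(1-\gamma b)$ does not change with $K$. Nevertheless the Cram\'er error tends to infinity.

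\section{Discussion}
For expected returns, the square root in the ETD modulus costs only a constant in the error bound, and the trace decay can be lowered almost to $\gamma^2$. For distributions, the same square root places ETD on a threshold. A trace that decays more slowly gives a bounded factor. A trace that decays faster, as is often preferred for its smaller variance, makes the factor at least polynomial in the number of atoms, and can be unstable when features are not shared. At the threshold, the finite resolution of the grid is what keeps the factor finite.

Our results concern the projected equation and its iterates, and we have not analyzed the sample paths of the stochastic algorithm. The leading constant in Theorem~\ref{thm:lambda} remains open for $\lambda>0$. It would also be useful to know whether quantile representations, whose atoms are not confined to a grid, admit any policy-independent factor in this norm.

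\end{document}
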